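# LEAKS THAT MOVE FORECASTS: THE COST OF CERTIFYING TRUTHFULNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecaster can gain by misreporting when downstream agents react to its raw report as well as to the published plan. Anonymous (2027) test for linear leaks of this kind by perturbing the displayed report while holding the plan fixed. We determine what such probes can certify. Our model has a best-responding forecaster under the Brier score, unanticipated probes, and leaks that vary arbitrarily across contexts that never repeat. Suppose the forecaster's stake is a known function of the action up to a bounded private intensity, and its requests keep a fixed margin from their bounds. Then $\Theta(\varepsilon^{-8})$ rounds are necessary and sufficient to distinguish a leak-free system from one with root mean square report error $\varepsilon$, with no regularity assumption on the leak. Neither probes nor outcome audits suffice alone. For binary outcomes we find the exact exponent for every Hölder smoothness $s\ge1$, with and without a margin. Binding requests are polynomially more costly for every $s>1$, and they make certification impossible when the intensity is private. Even with a margin, certification is impossible under a quadratic stake around the forecaster's belief, once there are three actions. With $k$ outcomes, a margin, and unrestricted leaks, an audit that arrives after the probe costs a factor $\Theta(k)$.

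## 1 INTRODUCTION

Anonymous (2027) study a protocol in which a forecaster sends a scored report and a bounded request, and the two are combined into a plan. Their truthfulness guarantees require *plan-only routing*: downstream actions may depend on the messages only through the plan. They test this requirement by shifting the displayed report and compensating with the request. For a linear leak with a common slope they find the best such probe, and they show that a binding request multiplies the sample size by four. They also point out that a null result cannot certify routing in general.

Routing is valuable because it protects the forecast. We therefore ask whether probes can certify the forecast directly, and at what cost. There is reason to expect that they can. A forecaster misreports only if moving the report toward the truth would hurt it downstream, and the audited outcome is a noisy indication of where the truth lies.

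**Running example.** A forecaster always reports $1/2$. In 99% of cases this is its belief, and in the rest its belief is $.4$ or $.6$ with equal probability. Write $z$ for belief minus report. If the report is shifted by $\eta\in[-\frac12,\frac12]$, a reviewer rejects the case with probability
$$\tfrac12+|z||\eta|-\min\{.001|\eta|,\ \eta^2/2\}.$$
Let rejection cost the forecaster one unit, and let its score regret be $(\eta-z)^2/2$. Then reporting $1/2$ is optimal in every case, and the root mean square error is $.01$. Yet the reports are calibrated, and the reviewer's decision is independent of the outcome under every shift. No shift moves the average rejection rate by more than $5\cdot10^{-7}$, an effect that takes over $10^{11}$ rounds to see. The truthful cases mask the others, because the score tolerates a small reward for deviating.

**Contributions.** We show that this masking is, in order of magnitude, the worst that can happen when the stake is known up to a bounded intensity and requests have a margin.

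First, for binary outcomes we determine the minimax sample size as a function of the report error, the probe range, and the smoothness of the leak (Theorem 4.1). The theorem also gives the cost of allowing requests to bind, where the factor four of the linear model can become polynomial or infinite.

Second, we treat known outcome-dependent stakes, with a margin, under which the forecaster is never indifferent among all actions. Certification is possible exactly when the forecaster's ranking of action lotteries does not depend on its belief (Theorem 6.1).

Third, with a margin and unrestricted leaks, we determine the dependence on the number of outcomes and on the timing of the audit (Theorem 7.1).

All lower bounds allow adaptive, randomized probing. All results assume the Brier score, independent rounds with fresh contexts, and probes that the forecaster does not anticipate.

## 2 RELATED WORK

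**Self-interested forecasters.** Boutilier (2012) studies scoring rules for experts who care about the decision. The protocol and the compensated probe used here are due to Anonymous (2027). Their Theorem 6.1 detects a common linear slope $\lambda$ in order $\lambda^{-2}$ rounds, and their Theorem F.2 bounds the resulting report error by a multiple of $\lambda$. Lovén et al. (2026) show that detecting a confidence inflation of size $\Delta$ takes $\Omega(\Delta^{-2})$ observations. These rates concern effects that survive averaging across cases, whereas the leaks below may cancel on average.

**Limits of distribution-free testing.** Conditional independence cannot be tested from observational data without further assumptions (Shah & Peters, 2020). Related barriers hold for binary regression (Barber, 2020) and for calibration. Lee et al. (2023) obtain minimax rates for calibration by assuming that the miscalibration curve is smooth. We place no regularity on how errors vary across contexts and use the forecaster's optimization instead. Our reduction by random assignment to small cells is the standard mixture argument of this literature (Ingster, 1987).

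**Inference from strategic behavior.** Chiappori et al. (2006) derive testable correlations between insurance choices and later outcomes from revealed preference. Karlan & Zinman (2009) randomize loan terms after borrowers have chosen. Our tests draw on both ideas. Chang et al. (2024) rank agents by their propensity to game, and Zapzalka et al. (2025) estimate misreporting rates with the help of an unmanipulated sample. We use no such sample. Our basic probe is one stochastic gradient step (Robbins & Monro, 1951), and the higher-order differences are classical (Fabian, 1967). What is new is the resulting certificate of truthfulness and the leaks that show its cost to be optimal.

## 3 SETTING: LEAKS, PROBES, AND TESTS

### 3.1 INFORMATION AND OBJECTIVES

Rounds are independent and identically distributed. Each has a public context $x\sim\mathrm{Unif}[0,1]$. The forecaster has a private type whose law may depend on $x$ in any measurable way. The type consists of a belief $p\in[0,1]$, an intensity $\theta\in[\vartheta,1]$, and a plan cost $W(\cdot)$. The constant $\vartheta\in(0,1]$ is known, so $\vartheta=1$ means that the intensity is known.

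The forecaster sends a report $q\in\mathbb R$ and a request $|w|\le U$. As in Anonymous (2027), the plan is
$$y=\iota q+(1-\iota)\bar v+\beta w,\qquad \iota\in(0,1],\quad \beta>0,\quad B:=\beta U>0 .$$
A downstream agent draws an action $a$ from a finite set $\mathcal A$ according to an unknown law $K(\cdot\mid x,q,w)$. The system is *routed* if this law depends on $(q,w)$ only through $y$.

The forecaster's stake is a known function $g:\mathcal A\to[0,1]$ that attains both $0$ and $1$. Write $G(x,q,w)=\sum_a g(a)K(a\mid x,q,w)$. The submitted messages minimize
$$\frac\alpha2(q-p)^2+\theta\,G(x,q,w)+W(y),\tag{1}$$
where $\alpha>0$ is known. The first term is the regret of the Brier score on an audit outcome $o\sim\mathrm{Bernoulli}(p)$, drawn with fresh randomness.

An *environment* specifies the type law, the law $K$, and the optimal messages. We consider environments whose submitted reports lie in $[0,1]$, since any other report is visibly false. The *distortion* is
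$$D=\mathbb E z^2,\qquad z:=p-q .$$

### 3.2 PROBES AND MARGINS

A probe $\eta$ shows the downstream agent the messages $(q+\eta,\ w-\iota\eta/\beta)$, which produce the same plan. Fix a range $0<L\le B/\iota$. The permitted probes form the interval
$$I=\{\eta:\ |\eta|\le L,\ |w-\iota\eta/\beta|\le U\}.$$
An environment has a *margin* if $|w|\le U-\iota L/\beta$ almost surely, so that $I=[-L,L]$. Without a margin the request is unrestricted. The interval $I$ then contains $[0,L]$ if $w\ge0$ and $[-L,0]$ if $w<0$.

The *leak* in a round is
$$v(\eta)=G(x,q+\eta,w-\iota\eta/\beta)-G(x,q,w).$$
Fix $H>0$. For $s\ge1$, put $m=\lceil s\rceil-1$. The leak is *$s$-smooth* if, almost surely,
$$|v^{(m)}(\eta)-v^{(m)}(\eta')|\le H|\eta-\eta'|^{s-m}\qquad\text{on } I .$$
It then differs from its degree-$m$ Taylor polynomial at zero by at most $H|\eta|^s$. We write $s=0$ when no regularity is assumed. Nothing is ever assumed about dependence on $x$.

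### 3.3 THE TESTING PROBLEM

In each round a tester sees $(x,q,w)$, chooses a permitted probe, and observes $a$ and $o$. The choice may be randomized and may use earlier rounds. The audit is *early* if the tester sees $o$ before choosing the probe, and *late* otherwise. The forecaster continues to minimize (1), so the test concerns the system as it runs without probes.

Within a given class of environments, we test
$$\mathsf H_0:\ \text{routed and } D=0\qquad\text{against}\qquad \mathsf H_1:\ D\ge\varepsilon^2 .$$
Let $n^\star$ be the least number of rounds for which some test has both error probabilities at most $1/3$, uniformly over the class. Put $n^\star=\infty$ if there is none.

**Lemma 3.1 (Revealed preference).** *With $\kappa=\alpha/\theta\in[\alpha,\alpha/\vartheta]$, every $\eta\in I$ satisfies*
$$v(\eta)\ge\kappa\,(z\eta-\eta^2/2).\tag{2}$$

*Proof.* The forecaster could have sent the probed messages. Doing so leaves $W(y)$ unchanged and changes (1) by $\theta v(\eta)+\alpha(\eta^2/2-z\eta)$, which must be nonnegative. □

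Routing gives $v\equiv0$. With a margin, (2) then forces $z=0$, so $\mathsf H_0$ is simply the hypothesis of routing.

## 4 MARGIN, SMOOTHNESS, AND SAMPLE SIZE

### 4.1 THE MINIMAX RATE

**Theorem 4.1 (Cost of certification).** *Fix $\alpha,H>0$, $\vartheta\in(0,1]$, and $s\in\{0\}\cup[1,\infty)$. For all sufficiently small $\varepsilon$, all $L\le B/\iota$, and either audit timing, the following hold.*

*(i) With a margin,*
$$n^\star\asymp\frac1{\varepsilon^4\min\{L,\varepsilon^\gamma\}^2},\tag{3}$$
*where $\gamma=2$ for $s=0$, $\gamma=2/s$ for $1\le s\le2$, and $\gamma=1/(s-1)$ for $s\ge2$.*

*(ii) Without a margin and with $\vartheta=1$, (3) holds with $\gamma=2$ for $s\le2$ and $\gamma=2/(s-1)$ for $s\ge2$.*

*(iii) Without a margin and with $\vartheta<1$, $n^\star=\infty$.*

*The constants and the threshold for $\varepsilon$ depend only on $\alpha,\vartheta,s,H$.*

Table 1: Sample size for a fixed probe range.

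| leak regularity | margin | no margin, known intensity | no margin, private intensity |
|---|---|---|---|
| none, or $s=1$ | $\varepsilon^{-8}$ | $\varepsilon^{-8}$ | $\infty$ |
| $1<s\le2$ | $\varepsilon^{-4-4/s}$ | $\varepsilon^{-8}$ | $\infty$ |
| $s>2$ | $\varepsilon^{-4-2/(s-1)}$ | $\varepsilon^{-4-4/(s-1)}$ | $\infty$ |

Thus a margin of order $\varepsilon^\gamma$, with $\gamma$ as in (i), already gives the best rate. The upper bounds are proved next, using only late audits. Section 5 proves the lower bounds for early audits.

### 4.2 TESTS THAT LINK PROBES TO AUDITS

Let probes $\eta_1,\dots,\eta_r$ and affine functions $f_1,\dots,f_r$ depend on the submitted messages. Draw an index $i$ uniformly and a fair sign $\xi$. Apply $\eta_i$ if $\xi=1$ and the zero probe otherwise, and record
$$T=2r\,\xi\,f_i(o)\,g(a).$$
Given the context, type, and messages, $o$ is independent of $(i,\xi,a)$. Hence
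$$\mathbb ET=\mathbb E\sum_{i=1}^r f_i(p)\,v(\eta_i),\tag{4}$$
which is zero under $\mathsf H_0$.

In each case below, the statistic is bounded by a constant and has mean at least $\alpha h\varepsilon^2/2$ under $\mathsf H_1$, for an amplitude $h\asymp\min\{L,\varepsilon^\gamma\}$. We reject when its sample mean exceeds $\alpha h\varepsilon^2/4$. By Chebyshev's inequality, $O((h\varepsilon^2)^{-2})$ rounds suffice, which is (3).

**Margin, $s\in\{0,1\}$.** Use the probes $h(1-q)$ and $-hq$ with weights $o$ and $1-o$. Since $p(1-q)-(1-p)q=z$, inequality (2) gives
$$p\,v(h(1-q))+(1-p)\,v(-hq)\ge\kappa(hz^2-h^2/2).$$
Therefore
$$\mathbb ET\ge\alpha h\Big(D-\frac h{2\vartheta}\Big).\tag{5}$$
Take $h=\min\{L,\vartheta\varepsilon^2\}$.

This case also gives an explicit certificate. Here $|T|\le4$. By Hoeffding's inequality, for any fixed $h\le L$ and in every environment with a margin, the sample mean $\bar T$ satisfies
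$$D\le\frac{\bar T+4\sqrt{2\log(1/\delta)/n}}{\alpha h}+\frac h{2\vartheta}$$
with probability at least $1-\delta$.

**Margin, $1<s\le2$.** Inequality (2) is an equality at the interior point $\eta=0$, so $v'(0)=\kappa z$. Put $R_\pm=v(\pm h)\mp\kappa zh$. Smoothness gives $|R_\pm|\le Hh^s$, and (2) gives $R_\pm+\kappa h^2/2\ge0$.

The difference of two nonnegative numbers is at most their sum, so $|R_+-R_-|\le v(h)+v(-h)+\kappa h^2$. Multiplying this by the smoothness bound yields
$$(R_+-R_-)^2\le2Hh^s\,\big[v(h)+v(-h)+\kappa h^2\big].$$
Also,
$$z\,[v(h)-v(-h)]=2\kappa hz^2+z(R_+-R_-)\ge\alpha hz^2-\frac{(R_+-R_-)^2}{4\alpha h}.$$
With $b=Hh^{s-1}/(2\alpha)$, these combine to give
$$(b+z)\,v(h)+(b-z)\,v(-h)\ge\alpha hz^2-\frac{Hh^{s+1}}{2\vartheta}.$$
Use the probes $\pm h$ with weights $b\pm(o-q)$, and take $h=\min\{L,(\alpha\vartheta\varepsilon^2/H)^{1/s}\}$.

**Margin, $s>2$.** Choose $\omega_1,\dots,\omega_m$ with $\sum_i\omega_i(i/m)^j=\mathbf 1\{j=1\}$ for $1\le j\le m$. This Vandermonde system has a solution. Put $\Omega=\sum_i|\omega_i|$. For a sign $\chi$, Taylor's formula gives
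$$\Big|\sum_i\omega_i\,v(\chi hi/m)-\chi h\,v'(0)\Big|\le\Omega Hh^s.\tag{6}$$
Use the probes $hi/m$ with weights $\omega_i(o-q)$. Since $v'(0)=\kappa z$,
$$\mathbb ET\ge\alpha hD-\Omega Hh^s\sqrt D .$$
Take $h=\min\{L,(\alpha\varepsilon/(2\Omega H))^{1/(s-1)}\}$.

**No margin, $\vartheta=1$.** Let $\chi=1$ if $w\ge0$ and $\chi=-1$ otherwise. For $u\in\{o,p,q\}$, write $\tilde u=u$ if $\chi=1$ and $\tilde u=1-u$ otherwise, so that $\chi z=\tilde p-\tilde q$.

For $s\le2$, put $\partial v=v(\chi h)$ and $\rho=\alpha h^2/2$. For $s>2$, let $\partial v$ be the sum in (6) and put $\rho=\Omega Hh^s$. In both cases
$$\partial v\ge\alpha h(\tilde p-\tilde q)-\rho .$$
For $s\le 2$ this is (2). For $s>2$ it follows from (6), because (2) implies $\chi v'(0)\ge\alpha\chi z$. Multiplying by $\tilde p\in[0,1]$ gives
$$\tilde p\,\partial v-\alpha h\,\tilde q(\tilde p-\tilde q)\ge\alpha hz^2-\rho .$$
Estimate the first term by (4), and subtract $\alpha h\,\tilde q(\tilde o-\tilde q)$ from $T$. Both parts have mean zero under $\mathsf H_0$. Take the largest $h\le L$ with $\rho\le\alpha h\varepsilon^2/2$. This completes the upper bounds. □

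## 5 LEAKS THAT HIDE FROM EVERY TEST

### 5.1 A REDUCTION TO ONE ROUND

We state the reduction for any finite outcome set, so that it also serves Sections 6 and 7. Fix messages $(q_0,w_0)$ with plan $y_0$, and an action law $K_0$.

A *profile* is a finitely supported random variable $\tau$. Each of its values specifies a forecaster type and action laws $K_\tau(\eta)$ with $K_\tau(0)=K_0$. When shown the report $q_0+\eta$, the downstream agent draws from $K_\tau(\eta)$, whatever the request. We require that:

- each value of $\tau$ satisfies the restrictions of the class under study and makes $(q_0,w_0)$ optimal;
- $z=p-q_0$ satisfies $\mathbb Ez=0$ and $\mathbb E|z|^2\ge2\varepsilon^2$.

Define
$$\Lambda_j(\eta)=\mathrm{KL}\big(\mathbb E[K_\tau(\eta)\mid o=j]\ \big\|\ K_0\big).$$

**Lemma 5.1 (Hidden profiles).** *Given a profile, $n^\star\ge2/(9\Lambda)$. Here $\Lambda=\sup_\eta\max_j\Lambda_j(\eta)$ for early audits and $\Lambda=\sup_\eta\sum_j\Pr(o=j)\Lambda_j(\eta)$ for late audits, with suprema over permitted probes. If $\Lambda=0$, then $n^\star=\infty$.*

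*Proof.* For the null environment take $p=q_0$, $\theta=1$, $K\equiv K_0$, and $W(y)=|y-y_0|$. It is routed, and its optimal messages are $(q_0,w_0)$.

For the alternative, divide the contexts into $N$ equal cells and assign an independent copy of $\tau$ to each cell. Every assignment defines an environment. By the law of large numbers, it belongs to $\mathsf H_1$ with probability tending to one as $N\to\infty$.

Two of the $n$ contexts share a cell with probability at most $n^2/N$. Averaged over assignments, the transcript is therefore within total variation $n^2/N$ of the experiment that draws a fresh $\tau$ in every round. Letting $N\to\infty$, a successful test must reject in this experiment with probability at least $2/3$. The experiment is then at total variation at least $1/3$ from the null, and Pinsker's inequality gives a divergence of at least $2/9$.

In both experiments, $(x,q,w,o)$ has the same law and the tester follows the same rule. Only the action law differs. By the chain rule, the divergence is at most $n\Lambda$. □

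**Two-action profiles.** Take two actions with $g=0$ and $g=1$. Give the second probability $\frac12+v(\eta)$, where $v$ depends on $\tau$, $v(0)=0$, and $|v|\le\frac12$. Bounding divergence by $\chi^2$ divergence gives
$$\Lambda_j\le4\sigma_j^2,\qquad \sigma_j(\eta):=\mathbb E[v(\eta)\mid o=j].$$
For binary outcomes we take $q_0=\frac12$. The two values of $\sigma_j$ are then $\mathbb Ev\pm2\,\mathbb E[zv]$.

We use the plan cost $W(y)=M|y-y_0|$ with $M>0$. The messages $(q_0,w_0)$ are then the unique minimizer of (1) provided
$$\theta\,v(\eta)\ge\alpha(z\eta-\eta^2/4)\qquad\text{for all }\eta .\tag{7}$$
If $w_0=U$, it is enough that $v$ is Lipschitz and that (7) holds for $\eta\ge0$. Indeed, any message with $\eta<0$ lowers the plan by at least $\iota|\eta|$, and a large $M$ rules it out.

Throughout, $\phi$ is a smooth even function, nonincreasing on $[0,\infty)$, equal to one on $[-1,1]$ and zero outside $(-2,2)$. Put
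$$\psi_1(u)=u\,\phi(u),\qquad \psi_2(u)=|u|(1-\phi(u)).$$
Both are smooth with bounded derivatives of every positive order. They therefore have finite Hölder constants for each $s\ge1$. The lower bounds for $s=0$ follow from those for $s=1$.

### 5.2 REQUESTS WITH A MARGIN

*Proof of the lower bound in Theorem 4.1(i).* Take $w_0=0$ and $\theta=1$. Fix a small constant $c_0\le\min\{1/8,\,1/(4\alpha)\}$. Let
$$0<h\le\tfrac12,\qquad 0<\ell\le c_0,\qquad 0<\mu\le\min\{\ell,h/4\}.$$
Let $z=\pm\ell$ with probability $\mu/(2\ell)$ each, and $z=0$ otherwise. Then $\mathbb E|z|=\mu$ and $\mathbb Ez^2=\mu\ell$. Define
$$v(\eta)=\alpha z\eta\,\phi(\eta/h)+\alpha(|z|-\mu)\,|\eta|\,\big[\phi(\eta)-\phi(\eta/h)\big].\tag{8}$$
The bracket is nonnegative and vanishes for $|\eta|\le h$. Moreover, $|v|\le\alpha\ell|\eta|\phi(\eta)\le\frac12$.

*Optimality.* For $|\eta|\le1$, use $|z||\eta|\ge z\eta$ and $\mu\le h/4$ to obtain
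$$v\ge\alpha z\eta-\alpha\mu|\eta|\,\mathbf 1\{|\eta|>h\}\ge\alpha z\eta-\alpha\eta^2/4 .$$
For $|\eta|>1$, we have $v-\alpha z\eta\ge-2\alpha\ell|\eta|\ge-\alpha\eta^2/4$. Thus (7) holds.

*Observable effect.* Since $z$ is symmetric and $\mathbb E|z|=\mu$,
$$\mathbb Ev=0,\qquad \mathbb E[zv]=\alpha\mu\ell\,\eta\,\phi(\eta/h).\tag{9}$$
Hence $|\sigma_j(\eta)|\le2\alpha\mu\ell\min\{|\eta|,2h\}$.

*Smoothness.* We can write
$$v=\alpha z\,h\psi_1(\eta/h)+\alpha(|z|-\mu)\big[h\psi_2(\eta/h)-\psi_2(\eta)\big].$$
Its Hölder constant is at most $C_s\alpha\ell h^{1-s}$, where $C_s$ depends only on $s$. Set $\ell=c_0h^{s-1}$ and $\mu=\min\{\ell,h/4\}$. For small $c_0$ the Hölder constant is at most $H$.

*Choice of scale.* The product $\mu\ell$ is continuous in $h$ and of order $\min\{h^{2s-2},h^s\}$. For small $\varepsilon$ we can therefore solve $\mu\ell=2\varepsilon^2$, with $h\asymp\varepsilon^\gamma$. Then $|\sigma_j|=O(\varepsilon^2\min\{L,\varepsilon^\gamma\})$ for all permitted probes, and Lemma 5.1 gives (3). □

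The construction explains the change of exponent at $s=2$. For $s>2$, every report is wrong by order $\varepsilon$. For $s<2$, a vanishing fraction of reports is wrong by much more, and the truthful majority masks them.

**Corollary 5.2 (Both instruments are needed).** *Under the assumptions of Theorem 4.1(i), no number of rounds suffices for a test that never probes, or for a test that never reads the audit outcomes.*

*Proof.* For (8), we have $\sigma_j(0)=0$ for both outcomes, and $\mathbb Ev(\eta)=0$ for every $\eta$. In either case, the data read by the test have their null law in the experiment of Lemma 5.1. □

In particular, a regression of the action on the probe cannot detect these leaks.

### 5.3 BINDING REQUESTS

*Proof of the lower bound in Theorem 4.1(ii).* Take $w_0=U$ and $\theta=1$. Use the same law for $z$, now with $\ell=c_0$ and $\mu=\min\{h/4,\,c_0h^{s-1}\}$. Define
$$v(\eta)=\alpha|z|\,\eta\,\phi(\eta)-\alpha\mu\,\eta\,\big[\phi(\eta)-\phi(\eta/h)\big].$$
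Again $|v|\le\alpha\ell|\eta|\phi(\eta)\le\frac12$. The two optimality estimates of Section 5.2 give (7) for $\eta\ge0$.

Since $v=\alpha(|z|-\mu)\psi_1(\eta)+\alpha\mu h\,\psi_1(\eta/h)$, it is Lipschitz, and its Hölder constant is at most $C_s\alpha(\ell+\mu h^{1-s})$. This is at most $H$ for small $c_0$. Finally,
$$\mathbb E[zv]=0,\qquad \mathbb Ev=\alpha\mu\,\eta\,\phi(\eta/h).$$
Solving $\mu\ell=2\varepsilon^2$ gives $\mu\asymp\varepsilon^2$ and $\min\{h,h^{s-1}\}\asymp\varepsilon^2$. So $h\asymp\varepsilon^\gamma$, with $\gamma$ as in (ii), and Lemma 5.1 applies as before. □

*Proof of Theorem 4.1(iii).* Take $w_0=U$. Since $\vartheta<1$, there is $t>1$ with $(t+1)^2/(t(t-1))\le1/\vartheta$. Use three types with leak $v(\eta)=2\alpha\varepsilon\,b\,\psi_1(\eta)$:

| probability proportional to | $z$ | $\theta$ | $b$ |
|---|---|---|---|
| $t+1$ | $2\varepsilon$ | $1$ | $1$ |
| $t$ | $-2\varepsilon$ | $\vartheta$ | $-\dfrac{(t+1)^2}{t(t-1)}$ |
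| $1/t$ | $-2t\varepsilon$ | $1$ | $\dfrac{2t(t+1)}{t-1}$ |

Then $\mathbb Ez=0$ and $|z|\ge2\varepsilon$. The probability-weighted values of $b$ are proportional to $(t-1,\,-(t+1),\,2)$. This vector is orthogonal to both $(1,1,1)$ and $(1,-1,-t)$. Thus $\mathbb Ev=\mathbb E[zv]=0$, and $\Lambda=0$.

Each type satisfies $2\varepsilon\theta b\ge z$, which gives (7) on $[0,1]$. For $\eta>1$, we have $|\theta v-\alpha z\eta|=O(\varepsilon)\eta$, so (7) holds for small $\varepsilon$. The bound $|v|\le\frac12$ and the Hölder bound also hold for small $\varepsilon$. Lemma 5.1 completes the proof. □

In the linear model, a binding request costs a factor four because it halves the probe interval. Here the loss has a different source. At a binding request the forecaster can deviate in only one direction without changing the plan, so (2) no longer determines $v'(0)$.

## 6 STAKES THAT DEPEND ON THE BELIEF

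So far, the forecaster's ranking of actions has not depended on its belief. Now fix a known cost table $V(a,o)$, and replace $\theta G$ in (1) by
$$\sum_aK(a\mid x,q,w)\,\big[(1-p)V(a,0)+pV(a,1)\big].$$
Consider environments with a margin and no smoothness restriction.

**Theorem 6.1 (Which stakes permit certification).** *Suppose that no $p\in[0,1]$ makes the forecaster indifferent among all actions. For all sufficiently small $\varepsilon$ and either audit timing, the following hold, with constants depending only on $V$ and $\alpha$.*

*(i) If the vectors $\mathbf 1$, $V(\cdot,0)$, $V(\cdot,1)$ are linearly dependent, then $n^\star=O(\varepsilon^{-4}\min\{L,\varepsilon^2\}^{-2})$.*

*(ii) Otherwise $n^\star=\infty$. This holds even against action probabilities that are infinitely differentiable in the probe, with derivative bounds independent of $\varepsilon$.*

Case (i) holds exactly when all beliefs rank action lotteries in the same way.

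*Proof.* (i) Modulo constants, the two cost vectors span a line. Hence $V(a,o)=\theta_og(a)+\mathrm{const}_o$ for some $g$ with minimum $0$ and maximum $1$. By assumption, $(1-p)\theta_0+p\theta_1$ never vanishes on $[0,1]$. Replacing $g$ by $1-g$ if necessary makes it positive. After dividing the objective by $\max\{\theta_0,\theta_1\}$, this is the model of Section 3, and (5) applies.

(ii) Take $q_0=\frac12$, $w_0=0$, $K_0$ uniform, and $W(y)=|y-y_0|$. Put
$$\bar V=\tfrac12\big(V(\cdot,0)+V(\cdot,1)\big),\qquad \hat V=V(\cdot,1)-V(\cdot,0),$$
so that the cost vector at belief $\frac12+z$ is $\bar V+z\hat V$. Linear independence gives zero-sum vectors $\nu_0,\nu_1\in\mathbb R^{\mathcal A}$ with
$$\nu_0\cdot\bar V=\nu_1\cdot\hat V=1,\qquad \nu_0\cdot\hat V=\nu_1\cdot\bar V=0 .$$

Let $z$ be uniform on $\{\pm\varepsilon,\pm2\varepsilon\}$, so $\mathbb Ez^2=5\varepsilon^2/2$. Set $\lambda=-5/3$ when $|z|=\varepsilon$ and $\lambda=5/3$ when $|z|=2\varepsilon$. Define
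$$K_z(\eta)=K_0+\alpha\,\eta\,\phi(\eta/h)\,\big[z(1-\lambda)\,\nu_0+\lambda\,\nu_1\big].$$
For a small constant $h$ depending only on $V$ and $\alpha$, these are probability vectors with the stated derivative bounds.

Shifting the report by $\eta$ changes the forecaster's operational cost by $\alpha z\eta\,\phi(\eta/h)$. If $8\varepsilon\le h$, this is at least $\alpha(z\eta-\eta^2/4)$. So $(q_0,w_0)$ is the unique optimum.

It remains to show that the leak is invisible. We have $\mathbb E\lambda=0$ by construction, and $\mathbb E[z\lambda]=\mathbb E[z(1-\lambda)]=0$ by symmetry. Also,
$$\mathbb E[z^2(1-\lambda)]=\tfrac12\big(\tfrac83\varepsilon^2-\tfrac23\cdot4\varepsilon^2\big)=0 .$$
Both coefficients in the bracket are thus orthogonal to $1$ and $z$. Hence $\mathbb E[K_z(\eta)\mid o]=K_0$ for every $\eta$, and Lemma 5.1 applies with $\Lambda=0$. □

The quadratic preference of Anonymous (2027), charged on the downstream action, corresponds to $V(a,o)=c_{\mathrm F}(a-o-\Delta_{\mathrm F})^2/2$. The three vectors then span $\mathbf 1$, $a$, and $a^2$. Case (ii) therefore applies as soon as there are three distinct action levels.

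## 7 MANY OUTCOMES AND THE TIMING OF THE AUDIT

Return to the stake in (1), and let $o\in\{1,\dots,k\}$ with $k\ge2$. Beliefs and submitted reports are probability vectors, and the forecaster may send any vector whose entries sum to one. Requests and probes are zero-sum vectors. Absolute values become Euclidean norms, the score regret is $\alpha|q-p|^2/2$, and $D=\mathbb E|z|^2$. Inequalities (2) and (7) carry over with $z\cdot\eta$ and $|\eta|^2$ in place of $z\eta$ and $\eta^2$.

**Theorem 7.1 (Cost of a late audit).** *With a margin and no smoothness restriction, for all sufficiently small $\varepsilon$,*
$$n^\star_{\rm early}\asymp\frac1{\varepsilon^4\min\{L,\varepsilon^2\}^2},\qquad n^\star_{\rm late}\asymp\frac k{\varepsilon^4\min\{L,\varepsilon^2\}^2}.$$
*The constants and the threshold for $\varepsilon$ depend only on $\alpha$ and $\vartheta$.*

*Proof.* Let $e_j$ be the unit vectors and put $d_j=e_j-q$. Then $\sum_jp_jd_j=z$ and $|d_j|^2\le2$. With $h=\min\{L/\sqrt2,\ \vartheta\varepsilon^2/2\}$, inequality (2) gives
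$$\mathbb E\sum_jp_j\,v(hd_j)\ge\alpha h\,(D-h/\vartheta).$$
This is at least $\alpha h\varepsilon^2/2$ under $\mathsf H_1$. The left side is zero under $\mathsf H_0$.

Draw a fair sign $\xi$, and use the zero probe when $\xi=-1$. With an early audit, apply $hd_o$ when $\xi=1$ and record $2\xi g(a)$. With a late audit, guess an outcome $J$ uniformly, apply $hd_J$ when $\xi=1$, and record $2k\xi\,\mathbf 1\{J=o\}g(a)$. Both statistics are unbiased for the left side, and their second moments are at most $4$ and $4k$. Chebyshev's inequality gives the upper bounds.

For the lower bounds, take $q_0$ uniform, $w_0=0$, and $\theta=1$. Put
$$c_0=\min\{1/8,\,1/(4\alpha)\},\qquad \ell=c_0\sqrt{1-1/k},\qquad \mu=2\varepsilon^2/\ell,\qquad h=4\mu .$$
For small $\varepsilon$ we have $\mu\le\ell$ and $h\le\frac12$. With probability $\pi=\mu/\ell$, let $z=c_0(e_J-q_0)$ for a uniform $J$. Otherwise let $z=0$. Then $\mathbb Ez=0$, $\mathbb E|z|=\mu$, and $\mathbb E|z|^2=2\varepsilon^2$.

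Use the leak (8), with $z\cdot\eta$ in its first term and $\phi$ applied to norms. The bound $|v|\le\frac12$ and inequality (7) follow exactly as in Section 5.2. We have $\mathbb Ev=0$ and $\mathbb E[z_j(|z|-\mu)]=0$. Since the entries of $\eta$ sum to zero,
$$\sigma_j(\eta)=k\,\mathbb E[z_jv]=\alpha\pi c_0^2\,\phi(|\eta|/h)\,\eta_j .$$
Because $\pi c_0^2\le4\varepsilon^2$,
$$\sum_j\sigma_j(\eta)^2\le16\,\alpha^2\varepsilon^4\min\{|\eta|,2h\}^2 .$$
In Lemma 5.1, $\Lambda$ is at most four times the supremum of this bound for early audits, and $4/k$ times that supremum for late audits. As $h\asymp\varepsilon^2$, both lower bounds follow. □

**Limitations.** The tests rely on a forecaster that optimizes a Brier score of known weight and does not anticipate the probes. The lower bounds use contexts that do not repeat and leaks that vary with the forecaster's belief through the context. Repeated contexts, regularity across contexts, or two independent audits of one forecast can change the rates. We have not determined the sharp constants or the dependence on $\alpha$. The smoothness results cover binary outcomes only.

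## 8 CONCLUSION

Plan-preserving probes can certify truthfulness against leaks of any form, provided the stake is known up to a bounded intensity, requests have a margin, and the probes are linked to audit outcomes. The price is $\Theta(\varepsilon^{-8})$ rounds, and no adaptive design lowers it. Smooth leaks are cheaper to detect, at rates that depend sharply on whether requests bind. Certification fails altogether when binding requests meet a private intensity, or when the forecaster's costs in the two outcomes are linearly independent modulo constants. In those cases, within this model, routing has to be enforced by design.
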